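# A short convergence proof for the Nash equilibrium method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel method of Kallio and Ruszczyński is shown to take relaxed projection steps towards a single hyperplane, obtained by adding up the linear optimality equations with the players' predictions as weights. This gives a short proof of their theorem that the method converges whenever the linear program has a solution. It also reduces their equilibrium theorem to weak duality. Their stepsize and rate estimates are recovered under the original assumptions: a unique, strictly complementary solution and a relaxation parameter in $(1,2)$. Linear convergence, with a ratio that may depend on the run, is proved for every solvable problem and every relaxation parameter in $(0,2)$.

**Keywords:** Linear Programming, Nash Equilibrium, Constraint Aggregation, Relaxation Methods.

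## 1. Introduction

The purpose of this paper is to simplify the convergence theory of a parallel method for the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge0\} \tag{1.1}$$

and its dual

$$\max\{b^T\pi:\ A^T\pi+v=c,\ v\ge0\}, \tag{1.2}$$

where $A$ is an $m\times n$ matrix. We collect the variables in one vector $w=(x,\pi,v)$ and write $C=R^n_+\times R^m\times R^n_+$. The duality gap and the two residuals,

$$f(w)=c^Tx-b^T\pi,\qquad y(w)=b-Ax,\qquad z(w)=c-A^T\pi-v,$$

are affine functions of $w$. They satisfy the usual weak duality identity

$$f(w)+\pi^Ty(w)-x^Tz(w)=x^Tv. \tag{1.3}$$

By the duality theorem [3], the optimal solutions of (1.1)–(1.2) form the set

$$Z=\{w\in C:\ f(w)=0,\ y(w)=0,\ z(w)=0\},$$

and $Z$ is non-empty whenever (1.1) has a solution.

Kallio and Ruszczyński [10] identified $Z$ with the equilibria of a game played on two augmented Lagrangians. They proposed a Jacobi method for this game, with a prediction step related to the extragradient method [13]. Their main result [10, Theorem 3] is that the whole sequence of iterates converges to a point of $Z$, provided that (1.1) has a solution. The proof expands three distances separately and then bounds the sum of the linear terms by a calculation that is described as lengthy and is omitted.

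The approach was extended to general saddle point problems in [17] and [11], and applied to convex programs in [9]. These works are the closest to ours. Arguments of this type use a gap $L(x,\tilde\pi)-L(\tilde x,\pi)$ of the Lagrangian between the current and the predicted points, and bound it by combining convexity, concavity and the saddle point inequality. For linear complementarity problems, He [6, 7] developed related projection and contraction methods, whose analysis combines projection inequalities with monotonicity. See [18] for the use of separating hyperplanes in such methods.

We replace these estimates by one observation: *the direction of the method is the gradient of a linear combination of the equations that define $Z$.* Such a combination vanishes on $Z$ automatically, and (1.3) gives its value at the current point. The central estimate of [10] thus comes from an identity with a three-line proof (Lemma 1). This needs no convexity or monotonicity inequality, and the predicted points need not be feasible. Lemma 1 and Section 4 make up the whole convergence proof, and the game is not used in it.

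Our combination equals a gap of the kind used in [11] plus a slack term, so the contribution lies in writing it as an aggregate of equations. Aggregating constraints is itself a known idea (see [5]). The passage from a separating hyperplane to convergence is the classical argument of [1, 15, 16], which [10] also uses. We give it in full.

In Section 2 we prove the identity and deduce the equilibrium theorems of [10]. Section 3 states the method, and Section 4 proves convergence. In Section 5 the same identity leads to the remaining results of [10], and to linear convergence without strict complementarity.

## 2. The game

Fix $\rho>0$. For $w=(x,\pi,v)$, with $y=y(w)$ and $z=z(w)$, define as in [10] the predictions and the error function

$$\tilde\pi=\pi+\rho y,\qquad \tilde x=x-\rho z,\qquad E(w)=x^Tv+\rho\|y\|^2+\rho\|z\|^2 .$$

The function $E$ is non-negative on $C$, and by (1.3) its zeros in $C$ are exactly the points of $Z$. Put

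$$g(w)=(c-A^T\tilde\pi,\ \ A\tilde x-b,\ \ \tilde x). \tag{2.1}$$

Keeping $w$ fixed, we aggregate the optimality equations into one function of $u\in R^{2n+m}$:

$$h_w(u)=f(u)+\tilde\pi^Ty(u)-\tilde x^Tz(u).$$

**Lemma 1.** *For all $w$ and $u$,*

$$E(w)=h_w(u)+\langle g(w),w-u\rangle. \tag{2.2}$$

*In particular,*

$$E(w)=\langle g(w),w-u\rangle\quad\text{for all }u\in Z. \tag{2.3}$$

**Proof.** The function $h_w$ is affine, with gradient $(c,-b,0)+(-A^T\tilde\pi,0,0)+(0,A\tilde x,\tilde x)=g(w)$. Adding $\rho\|y\|^2+\rho\|z\|^2$ to both sides of (1.3) gives $h_w(w)=E(w)$. This proves (2.2), and (2.3) follows because $f$, $y$ and $z$ vanish on $Z$. ∎

In the game of [10], the primal player chooses $x\ge0$ to minimize

$$\Lambda_P=c^Tx+\pi^Ty+\tfrac12\rho\|y\|^2,$$

and the dual player chooses $\pi$ and $v\ge0$ to maximize

$$\Lambda_D=b^T\pi+x^Tz-\tfrac12\rho\|z\|^2 .$$

In the decomposed game each of the $2n+m$ coordinates has its own player, who inherits the corresponding objective. Differentiation gives $g=(\nabla_x\Lambda_P,-\nabla_\pi\Lambda_D,-\nabla_v\Lambda_D)$.

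**Theorem 1** ([10, Theorems 1 and 2]). *In either game, the set of Nash equilibria is $Z$.*

**Proof.** Each player faces a smooth convex problem with at most sign constraints. In both games, therefore, $w\in C$ is an equilibrium if and only if

$$c-A^T\tilde\pi\ge0,\qquad A\tilde x=b,\qquad \tilde x\ge0,\qquad \langle g(w),w\rangle=0. \tag{2.4}$$

If $w\in Z$, then $g(w)=(v,0,x)$ and $x^Tv=0$, so (2.4) holds.

Conversely, the first three conditions in (2.4) say that $\tilde x$ and $\tilde\pi$ are primal and dual feasible. By (2.2) with $u=0$, the fourth condition and weak duality,

$$E(w)=h_w(0)=b^T\tilde\pi-c^T\tilde x\le0 .$$

Hence $w\in Z$. ∎

## 3. The method

The method divides by the norms of the columns $A_j$ and the rows $A^i$ of $A$, so from now on these are assumed to be non-zero. Let $S$ be the diagonal matrix with entry $\|A_j\|^2$ for $x_j$, entry $\|A^i\|^2$ for $\pi_i$, and entry $1$ for $v_j$. We write $\|a\|_S^2=\langle a,Sa\rangle$. Let $P$ be the projection onto $C$, which replaces the negative components of $x$ and $v$ by zero.

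**Initialization.** Take any $w^0\in C$ and $\gamma\in(0,2)$, and repeat the following steps for $k=0,1,\dots$

**Stopping Test.** Stop if $E_k=E(w^k)$ is zero.

**Direction.** Let $g^k=g(w^k)$. Call a coordinate $l$ *blocked* if it belongs to $x$ or $v$ and satisfies $w^k_l=0$ and $g^k_l\ge0$. Obtain $d^k$ from $g^k$ by setting the blocked coordinates to zero.

**Stepsize Calculation.** Put $D_k=\|d^k\|_{S^{-1}}^2$ and $t_k=\gamma E_k/D_k$.

**Update.** Put

$$w^{k+1}=P(w^k-t_kS^{-1}g^k)=P(w^k-t_kS^{-1}d^k). \tag{3.1}$$

The two expressions agree, because a blocked coordinate stays at zero in both.

This is the method of [10, Section 3] in vector notation. The sets $\mathcal B_k$ and $\mathcal N_k$ used there index the unblocked coordinates of $x$ and $v$, and the stepsize used there is $\tau_k=\rho t_k$.

Geometrically, $w^k-(E_k/D_k)S^{-1}d^k$ is the projection of $w^k$ onto the hyperplane $h_{w^k}=0$ in the norm $\|\cdot\|_S$, with the blocked coordinates held fixed. The method takes $\gamma$ times this step and then returns to $C$.

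## 4. Convergence

**Theorem 2** ([10, Theorem 3]). *Suppose that (1.1) has a solution. For all $\rho>0$, $\gamma\in(0,2)$ and $w^0\in C$ the method is well defined, and it either stops at a point of $Z$ or converges to a point of $Z$.*

**Proof.** Let $u\in Z$. On a blocked coordinate we have $g^k_l(w^k_l-u_l)=-g^k_lu_l\le0$. Dropping these terms from (2.3) gives

$$\langle d^k,w^k-u\rangle\ge E_k .$$

Thus either $E_k=0$ and the method stops in $Z$, or $D_k>0$ and the step is defined. The map $P$ moves no coordinate away from that of $u$, so

$$\|w^{k+1}-u\|_S^2\ \le\ \|w^k-u\|_S^2-2t_kE_k+t_k^2D_k\ =\ \|w^k-u\|_S^2-\gamma(2-\gamma)\frac{E_k^2}{D_k}. \tag{4.1}$$

If the method does not stop, (4.1) shows that $\{w^k\}$ is bounded and that $E_k^2/D_k\to0$. Then $D_k\le\|g(w^k)\|^2_{S^{-1}}$ is bounded too, and so $E_k\to0$. Hence $\{w^k\}$ has an accumulation point $\hat w\in Z$. By (4.1) with $u=\hat w$, the distance $\|w^k-\hat w\|_S$ is non-increasing, so it tends to zero. ∎

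## 5. Rate of Convergence

Throughout this section (1.1) has a solution and the method does not stop. Let $\hat w=(\hat x,\hat\pi,\hat v)$ be the limit of the iterates, and put

$$W_k=\|w^k-\hat w\|_S^2,\qquad R_k=\|y(w^k)\|^2+\|z(w^k)\|^2,\qquad p=g(\hat w)=(\hat v,0,\hat x).$$

Then $g^k\to p\ge0$, and $\hat w_l=0$ whenever $p_l>0$.

We first ask whether the coordinates with $p_l>0$ reach zero in finitely many steps. The next lemma contains [10, Lemma 1] and needs neither uniqueness nor strict complementarity. Identification results for other primal-dual methods on degenerate problems can be found in [4, 14].

**Lemma 2.** *One of the following holds:*

*(i) for all large $k$, every coordinate $l$ with $p_l>0$ is blocked;*

*(ii) $\gamma\le1$ and $W_{k+1}/W_k\to(1-\gamma)^2$.*

**Proof.** If $p_l>0$, then $g^k_l>0$ for large $k$. Such a coordinate either reaches zero and stays blocked, or is eventually always positive and hence unaffected by blocking and by $P$. Put $\hat d_l=p_l$ for the coordinates of the second kind, and $\hat d_l=0$ for all other coordinates. If $\hat d=0$, then (i) holds.

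Suppose that $\hat d\ne0$. A coordinate with $p_l=0$ has $g^k_l\to0$, so it moves by $o(t_k)$ in step $k$. Therefore

$$d^k\to\hat d,\qquad w^k-w^{k+1}=t_k\big(S^{-1}\hat d+o(1)\big).$$

Since $w^k$ converges and $\hat d\neq0$, the sums $\sigma_k=\sum_{\nu\ge k}t_\nu$ are finite, and

$$w^k-\hat w=\sigma_k\big(S^{-1}\hat d+o(1)\big). \tag{5.1}$$

By (2.3) with $u=\hat w$,

$$E_k/\sigma_k\to\langle p,S^{-1}\hat d\rangle=\|\hat d\|^2_{S^{-1}}=\lim D_k>0 .$$

Hence $t_k/\sigma_k\to\gamma$. Since $t_k\le\sigma_k$, we have $\gamma\le1$. Moreover $\sigma_{k+1}/\sigma_k\to1-\gamma$, so (5.1) gives (ii). ∎

The quantitative results of [10] use the following assumption.

**Strict Complementarity Condition.** The set $Z$ consists of one point $\hat w$, and $\hat x_j+\hat v_j>0$ for all $j$.

They also use some constants that describe $A$. Let $M^i$ and $M_j$ count the non-zeros in row $i$ and column $j$. Let $N\ge1$ be the largest of the averages

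$$\sum_i a_{ij}^2M^i/\|A_j\|^2\quad(j=1,\dots,n),\qquad \sum_j a_{ij}^2M_j/\|A^i\|^2\quad(i=1,\dots,m).$$

Let $\kappa_{\min}$ be the smallest diagonal entry of $S$, and let $\kappa_{\max}$ be one plus the largest squared norm of a row or column of $A$. The Cauchy–Schwarz inequality, applied to each row as in [12], gives

$$\|A\xi\|^2\le\sum_iM^i\sum_ja_{ij}^2\xi_j^2\le N(\kappa_{\max}-1)\|\xi\|^2\qquad(\xi\in R^n).$$

The spectral norm of $A$ therefore satisfies

$$2+\|A\|^2\le2+N(\kappa_{\max}-1)\le(N+1)\kappa_{\max}. \tag{5.2}$$

**Theorem 3** ([10, Theorem 4]). *Suppose that the Strict Complementarity Condition holds and $\gamma\in(1,2)$. Then, for all large $k$, we have $E_k=\rho R_k$ and*

$$\tau_k\ge\gamma\beta,\qquad\text{where}\quad\beta=\frac{\kappa_{\min}}{(N+1)\,\kappa_{\max}\max(1,\rho^{-2})}.$$

**Proof.** Take $k$ large and omit it from the vectors. By Lemma 2 and strict complementarity, one member of each pair $x_j,v_j$ is blocked, and hence zero. Thus $x^Tv=0$, which gives $E_k=\rho R_k$. For the same reason, the first term of

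$$g=(v,0,x)+(z-\rho A^Ty,\ -y-\rho Az,\ -\rho z)$$

vanishes on all unblocked coordinates. Consequently,

$$\kappa_{\min}D_k\le\|z-\rho A^Ty\|^2+\|y+\rho Az\|^2+\rho^2\|z\|^2\le(1+\rho^2+\rho^2\|A\|^2)R_k,$$

because the cross terms $\mp2\rho y^TAz$ cancel. Using (5.2), we obtain

$$\tau_k=\frac{\gamma\rho^2R_k}{D_k}\ge\frac{\gamma\kappa_{\min}}{\rho^{-2}+1+\|A\|^2}\ge\gamma\beta .\qquad∎$$

**Theorem 4** ([10, Theorem 5]). *Suppose that the Strict Complementarity Condition holds and $\gamma\in(1,2)$. There is $\mu\in(0,1)$, depending only on $A$, $b$ and $c$, such that for all large $k$*

$$W_{k+1}\le q(\rho)W_k,\qquad q(\rho)=1-\gamma(2-\gamma)\beta\mu\in(0,1).$$

*In particular, $q(\rho)$ is constant for $\rho\ge1$, so $\limsup_{\rho\to\infty}q(\rho)<1$.*

**Proof.** On the subspace $V=\{\delta:\ \delta_l=0\text{ whenever }p_l>0\}$ consider the quadratic form

$$Q(\delta)=\|A\delta_x\|^2+\|A^T\delta_\pi+\delta_v\|^2 .$$

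Let $\delta\in V$ and $Q(\delta)=0$. By strict complementarity, for small $\varepsilon>0$ the point $\hat w+\varepsilon\delta$ lies in $C$ and has $x^Tv=0$. Its residuals vanish, so it lies in $Z$, and uniqueness gives $\delta=0$. Hence $Q(\delta)\ge\mu\|\delta\|_S^2$ on $V$ for some $\mu\in(0,1)$.

By Lemma 2, $w^k-\hat w\in V$ for large $k$, and so $R_k=Q(w^k-\hat w)\ge\mu W_k$. Now (4.1) and Theorem 3 give

$$W_{k+1}\le W_k-(2-\gamma)\tau_kR_k\le\big(1-\gamma(2-\gamma)\beta\mu\big)W_k .\qquad∎$$

All five theorems of [10] have now been proved, with the duality theorem as the only cited result.

If no uniform estimate of the ratio is required, both assumptions of Theorem 4 can be dropped. For this we use Hoffman's error bound [8] in the following form: if a polyhedron $\{u\in C:Gu=e\}$ is non-empty, then the distance to it from any $w\in C$, in any fixed norm, is at most a constant times $\|Gw-e\|$. Combining such a bound with an inequality like (4.1) is standard (see [2]). The additional difficulty here is that $D_k$ need not tend to zero, and Lemma 2 deals with that case.

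**Theorem 5.** *Suppose that (1.1) has a solution, $\rho>0$ and $\gamma\in(0,2)$. For each infinite run of the method there is $q\in(0,1)$ such that $W_{k+1}\le qW_k$ for all large $k$.*

**Proof.** In case (ii) of Lemma 2 the assertion is immediate. Assume (i), and let $k$ be large. Then $|d^k_l|\le|g^k_l-p_l|$ for every $l$. Since $g$ is affine, $D_k\le KW_k$ for some constant $K>0$.

Identity (2.2) at $w=\hat w$ reads $h_{\hat w}(u)=\langle p,u\rangle$. Since $h_{\hat w}=f$ wherever both residuals vanish,

$$Z=\{u\in C:\ \langle p,u\rangle=0,\ y(u)=0,\ z(u)=0\}.$$

By (i), $\langle p,w^k\rangle=0$. Hoffman's bound therefore provides a constant $H>0$ and points $u^k\in Z$ such that

$$\|w^k-u^k\|_S^2\le HR_k\le HE_k/\rho .$$

By (4.1), $\|\hat w-u^k\|_S\le\|w^k-u^k\|_S$, so the triangle inequality gives $W_k\le4HE_k/\rho$. Hence

$$\frac{E_k^2}{D_k}\ge\frac{\rho^2}{16H^2K}\,W_k,$$

and the assertion follows from (4.1) with $u=\hat w$. ∎

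## References

[1] S. Agmon, "The relaxation method for linear inequalities", *Canadian Journal of Mathematics* 6(1954) 382–392.

[2] H.H. Bauschke and J.M. Borwein, "On projection algorithms for solving convex feasibility problems", *SIAM Review* 38(1996) 367–426.

[3] G.B. Dantzig, *Linear Programming and Extensions* (Princeton University Press, Princeton, 1963).

[4] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems", arXiv:2602.10436.

[5] Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, "Constraint aggregation principle in convex optimization", *Mathematical Programming* 76(1997) 353–372.

[6] B.S. He, "A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming", *Applied Mathematics and Optimization* 25(1992) 247–262.

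[7] B.S. He, "A modified projection and contraction method for a class of linear complementarity problems", *Journal of Computational Mathematics* 14(1996) 54–63.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49(1952) 263–265.

[9] M. Kallio and C.H. Rosa, "Large-scale convex optimization via saddle point computation", *Operations Research* 47(1999) 93–101.

[10] M. Kallio and A. Ruszczyński, "Parallel solution of linear programs via Nash equilibria", working paper WP-94-15, IIASA, Laxenburg, 1994.

[11] M. Kallio and A. Ruszczyński, "Perturbation methods for saddle point computation", working paper WP-94-38, IIASA, Laxenburg, 1994.

[12] M. Kallio, A. Ruszczyński and S. Salo, "A regularized Jacobi method for large-scale linear programming", working paper WP-93-61, IIASA, Laxenburg, 1993.

[13] G.M. Korpelevich, "The extragradient method for finding saddle points and other problems", *Ekonomika i Matematicheskie Metody* 12(1976) 747–756.

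[14] T. Liu, H. Lu and D. Ge, "On finite identification in PDHG for linear programming", arXiv:2612.41255.

[15] T.S. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities", *Canadian Journal of Mathematics* 6(1954) 393–404.

[16] B.T. Polyak, "Minimization of unsmooth functionals", *USSR Computational Mathematics and Mathematical Physics* 9(1969) 14–29.

[17] A. Ruszczyński, "A partial regularization method for saddle point seeking", working paper WP-94-20, IIASA, Laxenburg, 1994.

[18] M.V. Solodov and B.F. Svaiter, "A new projection method for variational inequality problems", *SIAM Journal on Control and Optimization* 37(1999) 765–776.
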